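\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\large\bf Which balls can be made time consistent?\\
Characterizing and constructing recursive uncertainty sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
\begin{quote}
Relative entropy is compatible with dynamic programming, but its balls give infinite worst cases for heavy-tailed losses. We ask which other uncertainty sets can be replaced by a time-consistent one without changing the non-negative losses whose worst case is finite. We answer this for all law-invariant sets and any finite number $n\ge2$ of periods with continuously distributed shocks. Up to such replacements, and apart from two trivial cases, these sets are exactly the $F$-divergence balls for which $\log F(e^x)$ is eventually concave up to a bounded error. The divergences designed for Weibull and lognormal models are among them. If each period is evaluated by a law-invariant convex risk measure, the best approximation factor has exact order $n^{\gamma-1}$ for the Weibull divergence $y(\log y)^\gamma$, $2^n$ for the lognormal divergence, and $2^{n/\alpha}$ for the polynomial divergence $y^\alpha$.
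\end{quote}
\vspace{0.5cm}

\section{Introduction}

A decision-maker who distrusts a probabilistic model can judge each action by its largest expected loss over a set of alternative models. When decisions are taken over several periods, this uncertainty set has two jobs. It should contain the right alternatives, and it should be recursive, so that plans can be computed backwards and are not abandoned as information arrives. For light-tailed losses, balls in Kullback-Leibler divergence (KL-divergence) do both jobs. This is the basis of the robust control theory of \citet{HS}.

For heavy-tailed losses, KL-divergence fails at the first job. \citet{KSS} show that around Weibull and lognormal models its worst cases are infinite, whereas polynomial divergences exclude all power laws. They construct intermediate $F$-divergences which avoid both defects; see also \citet{KSS19} and \citet{JLHB}. Their analysis is static, and they leave the dynamic setting open.

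The known results on the second job are discouraging. \citet{KS} prove that a law-invariant, time-consistent risk measure must be entropic, and two periods suffice for this conclusion, see \citet{BPS}. Accordingly, KL-divergence is essentially the only divergence with a chain rule \citep{La}. Even for independent periods, only power divergences and combinations of KL-divergence with its reverse are determined by their one-period values \citep{CCY}. All of these results concern exact identities. Yet a divergence for heavy tails is chosen for a coarser reason, namely for the losses whose worst case it keeps finite. We call two uncertainty sets \emph{equivalent} if they agree in this respect, and we ask which balls are equivalent to a recursive set.

The first result of the paper is a complete answer for finitely many periods, at least two, with continuously distributed shocks. Take any recursive uncertainty set for which the finiteness of a worst case depends only on the reference distribution of the loss. This weakens the hypothesis of Kupper and Schachermayer, under which the value of the risk measure depends only on that distribution. We show that, apart from two trivial cases, the set is equivalent to an $F$-divergence ball with
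\begin{equation}\label{type}
F(y)\asymp y\,\Psi(\log y)\quad\text{as }y\to\infty,\qquad \log\Psi\text{ concave on a half-line}.
\end{equation}
Conversely, we construct an equivalent recursive set for every such ball. Formula \eqref{type} is the one that \citet{KSS} obtain from a static argument about tails, and the concavity condition holds for their Weibull and lognormal divergences. Thus time consistency leads to their formula, even though no $F$-divergence is assumed at the start.

The second result measures the cost of the replacement. Equivalent sets have worst cases within constant factors of each other, and we study the best factor as a function of the number of periods $n$. For recursions that evaluate each period by a law-invariant risk measure, it grows either at most polynomially or exponentially. The first case occurs if and only if $F(y^2)=O(yF(y))$. We find the exact order for the Weibull, lognormal and polynomial divergences. The order is not monotone in the heaviness of the tail: of the three, the lognormal case is the most expensive.

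The closest quantitative work is \citet{IPS}, who introduced multiplicative comparisons between static and nested risk measures on non-negative losses. They treat coherent risk measures on finite trees. We allow convex penalties and losses of arbitrary size, so that even the existence of a finite factor is in question. Related results on function spaces are discussed in Section~\ref{char}.

Section~\ref{concepts} sets up the problem. Section~\ref{char} shows that \eqref{type} is necessary, and Section~\ref{constr} that it is sufficient. Section~\ref{appl} turns to robust control and to the role of the horizon, and Section~\ref{concl} concludes. The Appendix contains the proofs.

\section{Concepts and Definitions}\label{concepts}

We first say how uncertainty sets are compared. We then describe the two kinds of sets to be compared, recursive sets and divergence balls. We write $f\asymp g$ if the ratio stays between two positive constants. For functions of a real variable this refers to large arguments unless stated otherwise. The letters $c$ and $C$ denote positive constants which may change from line to line.

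\subsection{The Problem}

There are $n$ periods. Under the reference model $P$, the shocks $\omega_1,\dots,\omega_n$ are the coordinates of $\Omega=[0,1]^n$ with Lebesgue measure.\footnote{By the conditional quantile transformation, this covers real-valued shocks with arbitrary dependence, as long as their conditional distributions are continuous.} We write $E$ for expectation under $P$ and $\cF_t=\sigma(\omega_1,\dots,\omega_t)$. A \emph{model} is a probability measure $Q\ll P$, a \emph{loss} is a finite random variable $X\ge0$, and an \emph{uncertainty set} is a set $\cQ$ of models which contains $P$. The worst case is
\[
W_{\cQ}(X)=\sup_{Q\in\cQ}E_Q[X].
\]
The set is \emph{law-invariant} if $W_\cQ(X)$ depends only on the distribution of $X$ under $P$. Two sets are \emph{equivalent} if the same losses have a finite worst case under both. Their \emph{distortion} is
\[
d(\cQ,\cQ')=\sup_X\frac{W_{\cQ}(X)}{W_{\cQ'}(X)}\cdot\sup_X\frac{W_{\cQ'}(X)}{W_{\cQ}(X)},
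\]
where $X$ runs through the bounded losses with $E[X]>0$. If one set is used to choose between two losses, then $d$ is the largest factor by which the choice can be wrong according to the other set.

\begin{lemma}\label{equiv}
\textnormal{(i)} Two uncertainty sets are equivalent if and only if their distortion is finite.

\textnormal{(ii)} If the finiteness of $W_\cQ(X)$ depends only on the distribution of $X$, then $\cQ$ is equivalent to a law-invariant set.
\end{lemma}

\subsection{Recursive Uncertainty Sets}

We use the usual description of a time-consistent convex risk measure as a composition of one-period evaluations.

\begin{definition}\label{rec}
A \emph{recursion} is a composition $\rho=\rho_1\circ\dots\circ\rho_n$ of maps $\rho_t:L^\infty(\cF_t)\to L^\infty(\cF_{t-1})$ which are monotone, convex and continuous along bounded increasing sequences, and which satisfy
\[
\rho_t(0)=0,\qquad \rho_t(X)\ge E[X|\cF_{t-1}],\qquad \rho_t(X+Z)=\rho_t(X)+Z
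\]
for $Z\in L^\infty(\cF_{t-1})$. Its \emph{penalty} is $\Gamma(Q)=\sup_{X\in L^\infty}(E_Q[X]-\rho(X))$, and $\cR=\{Q:\Gamma(Q)\le1\}$ is the associated \emph{recursive set}.
\end{definition}

The penalty satisfies a chain rule: it is the $Q$-expectation of a sum of one-period penalties \citep{FP}. These may depend on the history in any way, and they need not be law-invariant. The inequality in the definition says that $P$ is not penalized. Other radii than $1$ are obtained by rescaling $\rho$. Recursive sets include KL-divergence balls and the rectangular sets of \citet{ES}, in particular $\{P\}$ and the set of all models. Backward induction determines their worst cases up to a factor of two.

\begin{lemma}\label{gauge}
For every recursion and every bounded loss,
\[
W_\cR(X)\le1\ \Longrightarrow\ \rho(X)\le1\ \Longrightarrow\ W_\cR(X)\le2 .
\]
\end{lemma}

We call a recursion, and its recursive set, \emph{stepwise law-invariant} if each $\rho_t$ applies a fixed law-invariant convex risk measure $\pi_t$ to the conditional distribution given $\cF_{t-1}$. This is the adapted law invariance of \citet{BPS}. It does not make $\cR$ law-invariant.

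\subsection{Classes of Divergences}

Let $F:[0,\infty)\to\mathbb R$ be continuous and strictly convex, with $F(1)=0$ and $F(y)/y\to\infty$. For a fixed radius $\kappa>0$, put
\[
D_F(Q)=E\Big[F\Big(\frac{dQ}{dP}\Big)\Big],\qquad \cB_F=\{Q:D_F(Q)\le\kappa\}.
\]
We say that $F$ is of \emph{concave type} if \eqref{type} holds. In other words, $\log F(e^x)$ stays within a bounded distance of a concave function for large $x$.

KL-divergence, with $\Psi(x)=x$, and the polynomial divergences $F(y)\asymp y^\alpha$, $\alpha>1$, are of concave type. For a reference density that decays like $\exp(-\Phi)$ and a moment parameter $\theta>1$, \citet{KSS} take $\Psi=(\Phi^{-1})^\theta$. This is of concave type whenever $\Phi(e^x)$ is eventually convex. Their two main examples have this property:
\begin{align}
&\text{Weibull with shape $k<1$:}&& F(y)\asymp y(\log y)^\gamma,&&\gamma=\theta/k,\label{weib}\\
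&\text{generalized lognormal, $r>1$:}&& F(y)\asymp y\exp\big(s(\log y)^{1/r}\big),&& s=\theta\sigma r^{1/r}.\label{logn}
\end{align}
Here $\sigma$ is the scale parameter, and $r=2$ is the ordinary lognormal case. In contrast, $F(y)\asymp y^\alpha/\log y$ and $F(y)\asymp e^y$ are not of concave type.

The condition has a dual form. Let $\cM$ be the class of functions $M(x)=\int_0^xM'(z)\,dz$ with $M(1)=1$ such that $M'$ is an increasing bijection of $[0,\infty)$ and $\log M'(e^x)$ is convex on $\mathbb R$. The Luxemburg norm is $\|X\|_M=\inf\{\lambda>0:E[M(X/\lambda)]\le1\}$.

\begin{lemma}\label{orlicz}
$F$ is of concave type if and only if $W_{\cB_F}\asymp\|\cdot\|_M$ on losses for some $M\in\cM$. One can take $M'(x)$ proportional to $\exp(\Psi^{-1}(x))$ for large $x$. The constants do not depend on $n$.
\end{lemma}

\section{Which balls are recursive: Characterization}\label{char}

Suppose we want a recursive set in which only the tail of a loss decides whether its worst case is finite. The period in which the loss is revealed should not matter for this. The following theorem shows how little freedom remains.

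\begin{theorem}\label{necessity}
Let $n\ge2$, and let $\cR$ be a recursive set for which the finiteness of $W_\cR(X)$ depends only on the distribution of $X$ under $P$. Then $\cR$ is equivalent to $\{P\}$, to the set of all models, or to a ball $\cB_F$ with $F$ of concave type.
\end{theorem}

In the first trivial case, a loss has a finite worst case as soon as it has a finite mean. In the second, it must be bounded.

The proof has two ingredients. First, a two-period loss is a mixture of one-period losses. So the worst case of a mixture must be comparable to the worst cases of its components, and this produces an $F$-divergence. For rearrangement-invariant spaces, such a link between mixtures and Orlicz norms appears in \citet{MSS}; \citet{We} proves an exact counterpart for risk measures. We give a direct argument which allows for history-dependent penalties.

The second ingredient restricts $F$. By convexity, a rare event in the second period receives at least as much weight when the stakes are high as when they are low. The stakes that matter are higher after a rarer first-period event. Hence, up to constants, making an event rarer by a given factor reduces its worst-case probability less when the event is already very rare. This turns out to be the concavity in \eqref{type}.

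If the one-period maps were positively homogeneous, the stakes would play no role. That situation corresponds to the known rigidity of mixed norms, which singles out the $L^p$ spaces, see \citet{BBS}. Convex penalties leave much more room, as we show next.

\section{Which balls are recursive: Construction}\label{constr}

There are two obvious ways of making $\cB_F$ recursive. One can impose an $F$-divergence ball in every period, or bound the expected sum of the one-period $F$-divergences. For the lognormal divergence \eqref{logn}, both fail in two periods.

To see this, take a first-period event $A$ and an independent second-period event $B$, each of probability $e^{-\ell}$, and let $\ell\to\infty$. Over $\cB_F$, the worst-case probability of $A\cap B$ is $\exp(-(2^{1/r}+o(1))s\ell^{1/r})$. The first method multiplies two worst-case probabilities and so replaces $2^{1/r}$ by $2$. The second allows $Q(A)\asymp\exp(-s\ell^{1/r})$ and $Q(B|A)=1$, which replaces it by $1$. One set is too small and the other too large.

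We start instead from the certainty equivalent $\CE(Y)=M^{-1}(E[M(Y)])$ for $M\in\cM$. It satisfies the tower property, and $\CE(Y)\le1$ if and only if $\|Y\|_M\le1$. However, it need not be convex, and adding a constant to $Y$ need not add the same constant to $\CE(Y)$. The next definition repairs these two defects in turn.

\begin{definition}\label{pi}
For $M\in\cM$, $m>0$ and a bounded loss $Y$, let
\[
\|Y\|_{(m)}=\inf\{\lambda>0:\CE(mY/\lambda)\le m\},\qquad H(Y)=\sup_{m>0}\big(\|Y\|_{(m)}-m\big).
\]
If $\CE$ is convex on bounded losses, let $H=\CE$ instead. For bounded $Y$ of any sign, define
\[
\pi(Y)=\inf_{z\in\mathbb R}\big\{z+2H\big((Y-z)^+\big)\big\}.
\]
\end{definition}

With $H=\CE$, this is a certainty equivalent measure of risk in the sense of \citet{VK}. For $M\in\cM$, each of the two repairs costs only a rescaling of the loss, and rescalings can be carried through the periods.

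\begin{theorem}\label{sufficiency}
Let $M\in\cM$. Then $\pi$ is a law-invariant convex risk measure. Applying it in each of $n$ periods gives a recursion with
\[
\CE(2^{-n}X)\le\rho(X)\le\CE(2^nX)
\]
for all bounded losses. If $\CE$ is convex, the lower bound improves to $\CE(X)$.
\end{theorem}

Together, the two theorems answer the question in the title.

\begin{corollary}\label{iff}
Let $n\ge2$. A law-invariant uncertainty set is equivalent to a recursive set if and only if it is equivalent to $\{P\}$, to the set of all models, or to some $\cB_F$ with $F$ of concave type. A given ball $\cB_F$ is equivalent to a recursive set if and only if $F$ itself is of concave type.
\end{corollary}

Although equivalence is defined through losses, it also controls the contents of the sets.

\begin{proposition}\label{contents}
If a recursive set $\cR$ is equivalent to $\cB_F$, then for every model $Q$ in either set there is a model $Q'$ in the other with $Q\le d(\cB_F,\cR)\,Q'$.
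\end{proposition}

For example, suppose that a loss has a power law tail under some model in the lognormal ball. Then its tail is at least as heavy, up to a constant factor, under some model in the recursive set.

\section{Application to robust control}\label{appl}

Consider a state $S_t=f_t(S_{t-1},u_t,\omega_t)$, finitely many actions $u_t$, and bounded costs $g_t(S_{t-1},u_t,\omega_t)\ge0$, where all functions are measurable and the minimal expected cost is positive. For a stepwise law-invariant recursion and $\lambda>0$, set $V_n=0$ and
\[
V_{t-1}(x)=\min_u\pi_t\big(g_t(x,u,\cdot)/\lambda+V_t(f_t(x,u,\cdot))\big).
\]
The minimizers form a Markov policy which minimizes $\rho(X/\lambda)$, where $X$ is the total cost \citep{Ru}. Take the smallest $\lambda$ with $V_0(S_0)\le1$. By Lemma~\ref{gauge}, the resulting policy minimizes $W_\cR$ up to a factor $2$. It therefore minimizes the worst case over $\cB_F$, among all adapted policies, up to a factor $2d(\cB_F,\cR)$. This leads us to the \emph{price of recursion}
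\[
\Pi_n(F)=\inf\{d(\cB_F,\cR):\cR\text{ recursive and stepwise law-invariant}\}.
\]
In the next two theorems, constants depend on $F$ and $\kappa$ but not on $n$.

\begin{theorem}\label{dichotomy}
Let $F$ be of concave type, and let $\alpha=\lim_{y\to\infty}\log F(y)/\log y\in[1,\infty)$.

\textnormal{(i)} If $F(y^2)=O(yF(y))$, then $\Pi_n(F)$ is bounded by a polynomial in $n$.

\textnormal{(ii)} Otherwise, $c\,2^{n/\alpha}\le\Pi_n(F)\le C\,4^n$. The lower bound holds for the distortion of every recursive set, whether or not it is stepwise law-invariant.
\end{theorem}

No growth rate strictly between polynomial and exponential occurs. For the divergences studied by \citet{KSS}, the order can be determined exactly.

\begin{theorem}\label{orders}
\textnormal{(i)} If $F(y)\asymp y(\log y)^\gamma$ with $\gamma\ge1$, then $\Pi_n(F)\asymp n^{\gamma-1}$.

\textnormal{(ii)} If $F(y)\asymp y\exp(s(\log y)^{1/r})$ with $s>0$ and $r>1$, then $\Pi_n(F)\asymp2^n$.

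\textnormal{(iii)} If $F(y)\asymp y^\alpha$ with $\alpha>1$, then $\Pi_n(F)\asymp2^{n/\alpha}$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
Divergence suited to & Order of $\Pi_n$ & Recursion attaining it\\ \hline
exponential tails & $1$ & sum of KL-divergences\\ \hline
Weibull tails & $n^{\theta/k-1}$ & sum of one-period divergences\\ \hline
lognormal tails & $2^n$ & Definition~\ref{pi} with $H=\CE$\\ \hline
power law tails & $2^{n/\alpha}$ & one ball in each period\\ \hline
\end{tabular}
\vspace{0.3cm}
\caption{The price of recursion.}\label{tab}
\end{table}

Table~\ref{tab} shows that a different recursion attains the order in each of the three heavy-tailed cases. Weibull and lognormal models belong to the same class in the static theory, but they lie on opposite sides of the dichotomy. Moreover, the lognormal order $2^n$ is the same for all values of $\theta$ and $\sigma$, so it cannot be improved by changing the moment parameter.

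\section{Conclusion}\label{concl}

For a finite horizon and continuously distributed shocks, we have determined all law-invariant uncertainty sets that have a time-consistent equivalent. Apart from two trivial cases, they are equivalent to $F$-divergence balls of concave type. The Weibull and lognormal balls can therefore be replaced by recursive sets that keep exactly the same worst cases finite. Numerical accuracy over long horizons is a separate matter. It deteriorates polynomially for Weibull balls and, for every recursion, exponentially for lognormal and polynomial balls. We have not determined the exact order for general $F$, nor whether penalties that are not stepwise law-invariant can improve on the Weibull order.

\appendix
\section{Proofs}

Two standard consequences of Definition~\ref{rec} are used throughout. The maps $\rho_t$ are \emph{local}: $\rho_t(\one_AX)=\one_A\rho_t(X)$ for $A\in\cF_{t-1}$. By convexity, $\rho_t(\lambda X)\le\lambda\rho_t(X)$ for $\lambda\in[0,1]$, and the reverse inequality holds for $\lambda\ge1$.

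\subsection{Proofs of Section \ref{concepts}}

\begin{proof}[Proof of Lemma \ref{equiv}]
(i) Both factors in $d$ are at least $1$. If they are finite, monotone convergence gives equivalence. Otherwise there are, say, losses with $W_{\cQ'}(X_j)\le2^{-j}$ and $W_\cQ(X_j)\ge j$. Their sum has a finite worst case under $\cQ'$ but not under $\cQ$.

(ii) Let $\cB$ consist of all $Q\circ T^{-1}$, where $Q\in\cQ$ and $T:\Omega\to\Omega$ preserves $P$. Then $W_\cB(X)=\sup_TW_\cQ(X\circ T)\ge W_\cQ(X)$. Countably valued losses with the same distribution are related by such a map $T$. By uniform approximation, $\cB$ is law-invariant.

Suppose that $W_\cQ(X)<\infty=W_\cB(X)$. We may assume that $X$ is integer-valued. For $j\ge1$, choose $X_j$ distributed as $X$ with $W_\cQ(X_j)\ge j2^j$. Split $\Omega$ into $2^j$ equally likely events independent of $X_j$. One of them, $B_j$, satisfies $W_\cQ(X_j\one_{B_j})\ge j$. So $Z=\sup_jX_j\one_{B_j}$ has $W_\cQ(Z)=\infty$. But $P(Z>x)\le\sum_j2^{-j}P(X>x)=P(X>x)$ for $x\ge0$. Hence a copy of $Z$ lies below a copy of $X$, which contradicts the hypothesis.
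\end{proof}

\begin{proof}[Proof of Lemma \ref{gauge}]
The second implication follows from $E_Q[X]\le\rho(X)+\Gamma(Q)$. For the first, note that $\Gamma$ is convex and non-negative with $\Gamma(P)=0$. If $1<\Gamma(Q)<\infty$, then $P+(Q-P)/\Gamma(Q)\in\cR$. Since $X\ge0$, this gives
\begin{equation}\label{mix}
E_Q[X]\le\max(1,\Gamma(Q))\,W_\cR(X).
\end{equation}
Now apply the dual representation $\rho(X)=\sup_Q(E_Q[X]-\Gamma(Q))$, which holds for convex risk measures that are continuous along increasing sequences of losses \citep[Theorem 4.33]{FS}.
\end{proof}

We use the lemma as follows. Let $\|\cdot\|$ be a positively homogeneous functional with $\|\cdot\|\asymp W_\cB$, and let $a,b$ be the smallest constants such that, for all bounded losses,
\begin{equation}\label{ab}
\|X\|\le1/a\ \Longrightarrow\ \rho(X)\le1\ \Longrightarrow\ \|X\|\le b.
\end{equation}
Then $d(\cB,\cR)\asymp ab$, with constants that depend only on those in $\|\cdot\|\asymp W_\cB$.

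\begin{proof}[Proof of Lemma \ref{orlicz}]
We use two known facts. First, $W_{\cB_F}$ is equivalent to the Luxemburg norm of the convex conjugate of $\max(F,0)\one_{[1,\infty)}$, with constants depending on $F$ and $\kappa$ \citep[Lemma 4.4 and Theorem 4.5]{DP}. Second, two Young functions have equivalent norms if and only if $M_1(x/C)\le M_2(x)\le M_1(Cx)$ for some $C$ and large $x$, and this relation passes to their conjugates \citep[\S3 and \S13]{KR}.

For $M\in\cM$ with conjugate $M^*$, define $\Psi_M$ by $\Psi_M(\log y)=(M')^{-1}(y)=(M^*)'(y)$. Then $\log\Psi_M$ is the inverse of $\log M'(e^x)$, so it is increasing and concave. In particular, $\Psi_M(x+\log2)\asymp\Psi_M(x)$. Hence
\[
M^*(y)\asymp y\,\Psi_M(\log y),\qquad M^*(2y)\asymp M^*(y).
\]
By the two facts, $W_{\cB_F}\asymp\|\cdot\|_M$ if and only if $F\asymp M^*$, and in that case $F$ is of concave type.

Conversely, assume \eqref{type}. The concave function $\log\Psi$ tends to infinity, so it is strictly increasing. Continue it affinely to a concave bijection of $\mathbb R$ and put $M'=\exp(\Psi^{-1})$. Then $F\asymp M^*$. Normalizing to $M(1)=1$ replaces $M^*(y)$ by $cM^*(y/c)\asymp M^*(y)$.
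\end{proof}

We record some further properties of $M\in\cM$. Convexity of $\log M'(e^x)$ means that
\begin{equation}\label{ratio}
M'(\lambda x)/M'(x)\text{ is non-increasing in $x$ for each }\lambda\in(0,1].
\end{equation}
The elasticity $p(x)=xM'(x)/M(x)$ satisfies $1/p(x)=\int_0^1M'(\lambda x)/M'(x)\,d\lambda$, so it is non-decreasing. Therefore
\begin{equation}\label{elast}
\lambda^{p(x)}\le M(\lambda x)/M(x)\le\lambda^{p(\lambda x)}\qquad(\lambda\ge1).
\end{equation}
Let $F\asymp M^*$, and let $\alpha$ be as in Theorem~\ref{dichotomy}. The slope of $\log\Psi_M$ tends to $\alpha-1$, so that of $\log M'(e^x)$ tends to $1/(\alpha-1)$. It follows that $p(x)\to\alpha^*\in(1,\infty]$, where $1/\alpha+1/\alpha^*=1$.

\subsection{Proofs of Section \ref{char}}

\begin{proof}[Proof of Theorem \ref{necessity}]
By Lemmas \ref{equiv} and \ref{gauge}, there are a law-invariant set $\cB$ equivalent to $\cR$ and a constant $D\ge1$ such that \eqref{ab} holds with $\|\cdot\|=W_\cB$ and with $D$ in place of $a$ and $b$. It suffices to identify $\|\cdot\|$. For this we use only losses that depend on $(\omega_1,\omega_2)$. They satisfy $\rho(X)=\rho(\rho_2(X))\ge E[\rho_2(X)]$, and therefore
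\begin{equation}\label{transfer}
\|X\|\le1/D\Rightarrow\|\rho_2(X)\|\le D,\qquad \|\rho_2(X)\|\le1/D\Rightarrow\|X\|\le D.
\end{equation}

\emph{Step 1: Mixtures.} Let $Y_1,\dots,Y_j$ be finitely valued losses depending on $\omega_2$ with $\|Y_i\|=1$. Let the distribution of $X$ be the mixture of their distributions with weights $w_i$. We claim that
\begin{equation}\label{mixture}
1/(9D^2)\le\|X\|\le4D^2.
\end{equation}
Given events $G_i\in\cF_1$ of probability at least $1/2$, we can successively choose disjoint $\cF_1$-events $A_i\subset G_i$ with $P(A_i)=w_i/2$. Put $X'=\sum_i\one_{A_i}Y_i$. The loss $X$ is a sum of two losses distributed as $X'$, so $\|X'\|\le\|X\|\le2\|X'\|$.

For the upper bound, take $G_i=\{\rho_2(Y_i/D)\le2\}$. Since $E[\rho_2(Y_i/D)]\le1$, Markov's inequality gives $P(G_i)\ge1/2$. By locality, $\rho_2(X'/(2D))\le1$. Hence $\|X'\|\le2D^2$.

For the lower bound, take $G_i=\{\rho_2(3DY_i)>1\}$. Then $\rho(3DY_i\one_{G_i^c})\le1$, so $\|Y_i\one_{G_i^c}\|\le1/3$. This forces $P(G_i^c)<1/2$, since otherwise that norm would be at least $\|Y_i\|/2$. Now $\rho_2(9DX')\ge3$ on an event of probability $1/2$. Thus $\rho(9DX')>1$ and $\|X'\|>1/(9D^2)$.

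\emph{Step 2: Rare events.} Let $\phi(q)=\|\one_A\|$ for $P(A)=q$. This function is non-decreasing, and $q\le\phi(q)\le1$. Fix $0<q_1\le1/2$ and $0<q_2\le1$. Let $B=\{\omega_2\le q_2\}$, $y=1/(D\phi(q_1q_2^2))$ and $V=\rho_2(y\one_B)$.

For every $A\in\cF_1$ with $P(A)=q_1q_2$ we have $\|y\one_{A\cap B}\|=1/D$, so $\|\one_AV\|\le D$ by \eqref{transfer}. It follows that $P(V\ge2D/\phi(q_1q_2))<q_1q_2\le1/2$. Hence there is $A'\in\cF_1$ with $P(A')=q_1$ on which $V\le2D/\phi(q_1q_2)$. With $\lambda=\phi(q_1q_2)/(2D^2\phi(q_1))\le1$, convexity gives
\[
\rho_2(\lambda y\one_{A'\cap B})\le\lambda V\one_{A'}\le\frac{\one_{A'}}{D\phi(q_1)}.
\]
By \eqref{transfer}, $\lambda y\phi(q_1q_2)\le D$, that is,
\[
\phi(q_1q_2)^2\le2D^4\,\phi(q_1)\,\phi(q_1q_2^2).
\]
For $u(\ell)=-\log\phi(e^{-\ell})$ and $C_0=\log(2D^4)$, this reads
\begin{equation}\label{mid}
u(\ell)+u(\ell')\le2u\Big(\frac{\ell+\ell'}2\Big)+C_0\qquad(\ell,\ell'\ge\log2).
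\end{equation}

We pass to a concave function by a classical argument, cf.\ \citet{NN}. On a compact subinterval of $[\log2,\infty)$, let $g$ be $u$ minus its chord. Then $\inf g$ is finite because $u$ is monotone. Every point of the interval is the midpoint of an endpoint and another point of the interval. So \eqref{mid} gives $\inf g\le2\inf g+C_0$, or $g\ge-C_0$. The least concave majorant $\hat u$ of $u$ on $[\log2,\infty)$ is the supremum of the chords. Hence $u\le\hat u\le u+C_0$.

\emph{Step 3: Identification.} If $u$ is bounded, then $\|X\|\asymp\operatorname{ess\,sup}X$, and $\cR$ is equivalent to the set of all models. Otherwise $\hat u$ increases strictly to infinity. Its limiting slope is at most $1$, since $u(\ell)\le\ell$. If this slope equals $1$, put $v(\ell)=\ell$. If not, pick $\ell_0>\log2$ at which the right derivative is some $\sigma_0<1$. Then put $v(\ell)=\hat u(\ell_0+\ell)-\hat u(\ell_0)$ for $\ell\ge0$ and $v(\ell)=\sigma_0\ell$ for $\ell<0$. In both cases, $v$ is a concave increasing bijection of $\mathbb R$ with slopes at most $1$, and $u-v$ is bounded on $[0,\infty)$.

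Let $M_0(x)=\exp(v^{-1}(\log x))$ and $M_0(0)=0$. Then $M_0(1)=1$ and $M_0(x)/x$ is non-decreasing. The losses $Y_x=x\one_{\{\omega_2\le1/M_0(x)\}}$ satisfy $\|Y_x\|\asymp1$ uniformly in $x\ge1$. Call a finitely valued loss $Z$ \emph{basic} if it takes its values in $\{0\}\cup[1,\infty)$ and $E[M_0(Z)]=1$. Its distribution is the mixture of those of the $Y_x$, with weights $M_0(x)P(Z=x)$. By \eqref{mixture} and monotonicity, $\|Z\|\asymp1$ for all basic losses.

Now let $X$ be finitely valued with $E[M_0(X)]=1$. The loss $X\one_{\{X\ge1\}}$ becomes basic if we raise it to $1$ on a suitable part of $\{X<1\}$. So $\|X\|\le1+C$. Moreover, $E[M_0(2X)\one_{\{2X\ge1\}}]\ge2-1$, so $2X$ dominates a basic loss and $\|X\|\ge c$. By homogeneity and monotone convergence, $\|\cdot\|\asymp\|\cdot\|_{M_0}$.

If $v(\ell)=\ell$, this norm is the mean, and $\cR$ is equivalent to $\{P\}$. Otherwise put $M'(x)=M_0(x)/x$. The function $\log M'(e^x)=v^{-1}(x)-x$ is convex with slopes at least $1/\sigma_0-1>0$, and $M_0(x/2)\le M(x)\le M_0(x)$. After normalization, $M\in\cM$ and $\|\cdot\|\asymp\|\cdot\|_M$. By the proof of Lemma~\ref{orlicz}, $F=M^*-M^*(1)$ is of concave type and $\cB_F$ is equivalent to $\cR$.
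\end{proof}

\subsection{Proofs of Section \ref{constr}}

\begin{proof}[Proof of Theorem \ref{sufficiency}]
By \eqref{ratio}, the map $z\mapsto M(\lambda M^{-1}(z))$ is concave for $\lambda\in[0,1]$. Jensen's inequality gives
\begin{equation}\label{star}
\CE(\lambda Y)\le\lambda\,\CE(Y)\quad(0\le\lambda\le1),\qquad \CE(Y)\ge E[Y].
\end{equation}
Let $h=1$ if $\CE$ is convex and $h=2$ otherwise. We claim that $H$ is convex and monotone on bounded losses, and that
\begin{equation}\label{Hprop}
\CE(Y/h)\le H(Y)\le\CE(Y),\qquad H(Y)\ge E[Y],\qquad H(Y+z)\le H(Y)+z\quad(z\ge0).
\end{equation}
For $h=1$, only the last inequality needs an argument. It follows by letting $\lambda\uparrow1$ in $\CE(Y+z)\le\lambda\CE(Y/\lambda)+z$.

For $h=2$, each $\|\cdot\|_{(m)}$ is a monotone norm with $\|1\|_{(m)}=1$ which dominates the mean. This gives everything except the comparison with $\CE$. Let $m_0=\CE(Y)>0$. If $m\ge m_0$, then $\|Y\|_{(m)}\le m$. If $m<m_0$, then $\CE(mY/m_0)\le m$ by \eqref{star}, so $\|Y\|_{(m)}\le m_0$. Hence $H(Y)\le m_0$. For $m=\CE(Y/2)$ we have $\|Y\|_{(m)}=2m$, so $H(Y)\ge\CE(Y/2)$.

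The expression minimized in the definition of $\pi$ is jointly convex in $(Y,z)$ and at least $E[Y]$. So $\pi$ is finite, convex, monotone and law-invariant, with $\pi(Y+z)=\pi(Y)+z$ and $\pi\ge E$. Let $Y\ge0$. The choice $z=0$ gives $\pi(Y)\le2H(Y)$. For $z\ge0$, \eqref{Hprop} gives $z+2H((Y-z)^+)\ge H(Y)$. For $z<0$ the same bound holds, because $H(Y+|z|)\ge\max(|z|,H(Y))$. With \eqref{star}, we obtain
\[
\CE(Y/h)\le\pi(Y)\le2\CE(Y)\le\CE(2Y).
\]
In particular, $\pi(0)=0$. Law-invariant convex risk measures are continuous along bounded increasing sequences \citep{JST}, so $\pi$ defines a recursion.

Finally, write $\CE_t(X)=M^{-1}(E[M(X)|\cF_t])$. We show by backward induction that
\[
\CE_t(X/h^{n-t})\le\rho_{t+1}\circ\dots\circ\rho_n(X)\le\CE_t(2^{n-t}X).
\]
This is trivial for $t=n$. For the induction step, \eqref{star} and the tower property give
\[
\rho_t(\CE_t(Z))\le\CE_{t-1}(2\CE_t(Z))\le\CE_{t-1}(\CE_t(2Z))=\CE_{t-1}(2Z).
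\]
In the same way, $\rho_t(\CE_t(Z))\ge\CE_{t-1}(\CE_t(Z)/h)\ge\CE_{t-1}(Z/h)$.
\end{proof}

Thus \eqref{ab} holds for $\|\cdot\|_M$ with $a\le2^n$ and $b\le h^n$. By Lemma~\ref{orlicz}, every $F$ of concave type satisfies
\begin{equation}\label{upper}
\Pi_n(F)\le C\,4^n,\qquad\text{and}\qquad\Pi_n(F)\le C\,2^n\ \text{ if $\CE$ is convex.}
\end{equation}

\begin{proof}[Proof of Corollary \ref{iff}]
The first statement follows from Theorem~\ref{necessity} and \eqref{upper}, since the two trivial sets are recursive. For the second, the losses with a finite worst case over $\cB_F$ are those in the Orlicz space of a finite, superlinear Young function. This space is neither $L^1$ nor $L^\infty$. So if $\cB_F$ has a recursive equivalent, then $W_{\cB_F}\asymp\|\cdot\|_M$ for some $M\in\cM$, and Lemma~\ref{orlicz} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{contents}]
Identify models with their densities. Both sets are convex and closed in $L^1$. They are uniformly integrable, since their worst cases are comparable and $F$ is superlinear. Hence they are weakly compact. Let $\cQ'$ be one of them, let $L$ belong to the other, and let $d$ be the distortion. The set $\cQ'-L^1_+$ is convex and closed. If it did not contain $L/d$, separation would give a bounded $X$, necessarily non-negative, with $E[LX]>d\,W_{\cQ'}(X)$. This contradicts the definition of $d$.
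\end{proof}

\subsection{Proofs of Section \ref{appl}}

The polynomial upper bounds come from adding up one-period divergences. By subtracting a supporting line at $1$, we may assume that $F\ge0$. For a model $Q$, let $L_t$ be its density on $\cF_t$ and $R_t=L_t/L_{t-1}$, with $0/0=1$. Put
\[
\Sigma(Q)=\sum_{t=1}^nE[L_{t-1}F(R_t)].
\]

\begin{lemma}\label{sum}
Suppose that $K_1,K_2\ge1$ and that, for all models $Q$,
\[
1+D_F(Q)\le K_1(1+\Sigma(Q)),\qquad \Sigma\big((P+Q)/2\big)\le K_2(1+D_F(Q)).
\]
Then $\Pi_n(F)\le CK_1K_2$.
\end{lemma}

\begin{proof}
In each period, use $\pi_t(Y)=\sup_R(E[RY]-E[F(R)])$, where $R$ runs through all densities. This is the optimized certainty equivalent of \citet{BT}. The supremum is attained at $R=(F^*)'(Y-z)$, where $z$ is the smallest number for which $E[R]=1$. Backward induction therefore gives $\rho(X)=\max_Q(E_Q[X]-\Sigma(Q))$.

As in \eqref{mix}, $E_Q[X]\le\max(1,D_F(Q)/\kappa)W_{\cB_F}(X)$. So $W_{\cB_F}(X)\le c/K_1$ implies $E_Q[X]\le1+\Sigma(Q)$ for all $Q$, that is, $\rho(X)\le1$. Conversely, if $\rho(X)\le1$ and $Q\in\cB_F$, then $E_Q[X]\le2E_{(P+Q)/2}[X]\le2+2K_2(1+\kappa)$. Hence $ab\le CK_1K_2$ in \eqref{ab}.
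\end{proof}

The exponential lower bound rests on the next lemma. Under every recursion, it finds exponentially many disjoint losses whose values nearly add up.

\begin{lemma}\label{doubling}
Let $n\ge3$, $k=n-1$ and $\bar\rho=\rho_2\circ\dots\circ\rho_n$. For every $m>0$ and $\delta\in(0,1)$, there are a loss $Z$ with $m\le Z\le k^km$ and $2^k$ disjoint events $G_i$ of total probability at least $1-\delta$ such that
\[
\bar\rho(3Z)\ge2^km,\qquad \bar\rho(Z\one_{G_i})\le m\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Put $Z_1=m$. For $t=2,\dots,n$, define the $\cF_{t-1}$-measurable threshold
\[
x_t=\sup\big\{x\in\mathbb Q\cap[0,1]:\rho_t(kZ_{t-1}\one_{\{\omega_t\le x\}})\le Z_{t-1}\big\}.
\]
Since $\rho_t$ dominates the conditional mean, $x_t\le1/k$. Let $A_t=\{\omega_t\le x_t\}$ and $B_t=\{\omega_t\le x_t+\delta/k\}$. Approximate $x_t$ from both sides by $\cF_{t-1}$-measurable variables with finitely many rational values. Locality and continuity from below then give
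\[
\rho_t(kZ_{t-1}\one_{A_t})\le Z_{t-1}\le\rho_t(kZ_{t-1}\one_{B_t}).
\]
Let $Z_t=kZ_{t-1}$ on $B_t$ and $Z_t=Z_{t-1}$ elsewhere, and put $Z=Z_n$.

We have $(1+1/k)Z_t\ge Z_{t-1}+kZ_{t-1}\one_{B_t}$. Therefore $\rho_t(\lambda(1+1/k)Z_t)\ge2\lambda Z_{t-1}$ for $\lambda\ge1$. Iterating this and using $(1+1/k)^k\le3$ proves the first inequality.

Let the $G_i$ be the intersections $\bigcap_{t=2}^nC_t$ with $C_t\in\{A_t,B_t^c\}$. They are disjoint and miss probability at most $\delta$. For both choices of $C_t$ we have $\rho_t(Z_t\one_{C_t})\le Z_{t-1}$. Locality and backward induction give the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
(i) We can choose $\Psi\ge1$ non-decreasing on $[0,\infty)$ and $q>0$ such that $\Psi(2x)\le2^q\Psi(x)$ for all $x\ge0$ and $1+F(y)\asymp1+y\Psi(\log^+y)$ for all $y\ge0$. Then
\[
1+D_F(Q)\asymp E_Q[\Psi(\log^+L_n)],\qquad n+\Sigma(Q)\asymp\sum_tE_Q[\Psi(\log^+R_t)].
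\]
Since $\Psi(\log^+L_n)\le\Psi(n\max_t\log^+R_t)\le(2n)^q\sum_t\Psi(\log^+R_t)$, we may take $K_1=Cn^{q+1}$ in Lemma~\ref{sum}. The densities of $Q'=(P+Q)/2$ are at least $1/2$, so $R'_t\le2L'_t$. By Jensen's inequality,
\[
E_{Q'}[\Psi(\log^+R'_t)]\le C(1+E[F(L'_t)])\le C(1+D_F(Q)).
\]
So we may take $K_2=Cn$.

(ii) The upper bound is \eqref{upper}. For the lower bound, take $M$ from Lemma~\ref{orlicz} and any recursion for which \eqref{ab} holds with $\|\cdot\|=\|\cdot\|_M$ and finite $a,b$. We may assume that $n\ge3$.

\emph{Step 1: A range on which $M$ is almost a power.} We claim that for all $K>1$ and $\varepsilon>0$, there are arbitrarily large $x$ with $p(Kx)\le(1+\varepsilon)p(x)$. Otherwise, iteration gives a constant $C$ with $p(Cx)\ge3p(x)$ for large $x$. Integrating against $dx/x$ yields $M(Cx)\ge M(x)^2$ for large $x$. Since $M(x)\le xM'(x)\le M(2x)$, we get $M'(x)^2\le M(2Cx)/x^2\le M'(2Cx)$ for large $x$. Thus $\Psi_M(2\log y)\le2C\Psi_M(\log y)$ for large $y$. This means $F(y^2)=O(yF(y))$, which we have excluded.

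Put $k=n-1$, $T=2^{k-1}$, $\Lambda=k^k$ and $J=\lceil\log_2(ab)\rceil$. By the claim, and because $p(x)\to\alpha^*$, there is $x_0\ge1$ such that the minimum $p_-$ and the maximum $p_+$ of $p$ on $[x_0/\Lambda,\Lambda T^{J+1}x_0]$ satisfy
\begin{equation}\label{window}
(T/2)^{p_+}\le T^{p_-},\qquad 2^{n/p_-}\le2\cdot2^{n/\alpha^*}.
\end{equation}

\emph{Step 2: A critical first-period event.} For $j\ge0$, let $x_j=T^jx_0$ and $m_j=2^{kj}x_0/a$. Call $j$ \emph{feasible} if some $A\in\cF_1$ with $P(A)=1/M(x_j)$ satisfies $\rho(m_j\one_A)\le1$. Every event of this probability has $\|m_j\one_A\|=m_j/x_j=2^j/a$. By \eqref{ab}, $j=0$ is feasible and no $j>J$ is. Fix the largest feasible $j$ and a corresponding event $A$, and write $x=x_j$ and $m=m_j$. Then
\begin{equation}\label{critical}
\rho(m\one_A)\le1<\rho(2^km\one_{A'})\quad\text{for all }A'\in\cF_1\text{ with }P(A')=1/M(Tx).
\end{equation}

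\emph{Step 3: Two test losses.} Take $Z$ and $G_i$ from Lemma~\ref{doubling} with $\delta=1/(2M(\Lambda x))$. Let $\lambda=\|Z\one_A\|$. Then $m/x\le\lambda\le\Lambda m/x$, so $x/\Lambda\le Z/\lambda\le\Lambda x$.

We have $E[M(Z/\lambda)\one_A]=1$, and the complement of $\bigcup_iG_i$ contributes at most $1/2$ to this expectation. So $Y=Z\one_{A\cap G_i}$ satisfies $E[M(Y/\lambda)]\ge2^{-n}$ for some $i$. By \eqref{elast}, $\|Y\|\ge2^{-n/p_-}\lambda$. On the other hand, $\rho(Y)\le\rho(m\one_A)\le1$. By \eqref{ab} and \eqref{window},
\[
\lambda\le2b\,2^{n/\alpha^*}.
\]

Next, let $\eta=M(x)/M(Tx)\le T^{-p_-}$. Let $A'\subset A$ be an $\cF_1$-event of probability $\eta P(A)$ on which $E[M(Z/\lambda)|\cF_1]$ takes its smallest values. Then $E[M(Z/\lambda)\one_{A'}]\le\eta$. By \eqref{elast} and \eqref{window},
\[
E\Big[M\Big(\frac{TZ}{2\lambda}\Big)\one_{A'}\Big]\le(T/2)^{p_+}\eta\le1.
\]
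So $\|Z\one_{A'}\|\le2\lambda/T$. But $\rho(3Z\one_{A'})\ge\rho(2^km\one_{A'})>1$ by \eqref{critical}, and therefore $\|Z\one_{A'}\|>1/(3a)$. Combining the estimates gives
\[
ab\ge\frac{T}{12\cdot2^{n/\alpha^*}}=\frac{2^{n/\alpha}}{48}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{orders}]
By Lemma~\ref{orlicz}, the order of $\Pi_n(F)$ does not change if $F$ is replaced by a function with the same order of growth.

(i) \emph{Upper bound.} Take $F(1)=F'(1)=0$ and $F''(y)=(1+\log^+y)^{\gamma-1}/y$. For $l\ge1/2$ we have $l^2F''(ly)\ge2^{1-\gamma}lF''(y)$. Integrating twice from $y=1$ gives
\[
F(ly)-F(l)-lF'(l)(y-1)\ge2^{1-\gamma}lF(y).
\]
Insert $l=L'_{t-1}$ and $y=R'_t$ for the model $Q'=(P+Q)/2$, take conditional expectations, and sum over $t$. The result is $\Sigma(Q')\le2^{\gamma-1}D_F(Q')\le2^{\gamma-1}D_F(Q)$. So $K_2=2^{\gamma-1}$ works in Lemma~\ref{sum}.

To find $K_1$, let $g_t=E[F(R_t)|\cF_{t-1}]$, so that $\Sigma(Q)=\sum_tE_Q[g_t]$. Put $\xi_t=\min(R_t-1,1)$ and $\zeta_t=\log^+(R_t/2)$. Then $\log R_t\le\xi_t+\zeta_t$, and each of $(R_t-1)\xi_t$, $R_t\xi_t^2$ and $R_t\zeta_t^\gamma$ is at most $CF(R_t)$. Since $E[\xi_t|\cF_{t-1}]\le0$, we have
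\[
\mu_t:=E_Q[\xi_t|\cF_{t-1}]\le\min(1,Cg_t).
\]
The sum $N=\sum_t(\xi_t-\mu_t)$ of $Q$-martingale differences satisfies $|N|\le2n$ and $E_Q[N^2]\le C\Sigma(Q)$. Moreover,
\[
|N|^\gamma\le1+(2n)^{\gamma-1}N^2,\quad\Big(\sum_t\mu_t^+\Big)^\gamma\le Cn^{\gamma-1}\sum_tg_t,\quad\Big(\sum_t\zeta_t\Big)^\gamma\le n^{\gamma-1}\sum_t\zeta_t^\gamma.
\]
As $\log^+L_n\le|N|+\sum_t\mu_t^++\sum_t\zeta_t$, we obtain $E_Q[(\log^+L_n)^\gamma]\le Cn^{\gamma-1}(1+\Sigma(Q))$. So $K_1=Cn^{\gamma-1}$ works.

\emph{Lower bound.} We may assume that $\gamma>1$ and $n\ge4$. Put $\beta=1/\gamma$. By Lemma~\ref{orlicz}, $W_{\cB_F}$ is equivalent to
\[
\|X\|=\inf\{\lambda>0:E[\exp((X/\lambda)^\beta)]\le2\}.
\]
Consider a stepwise law-invariant recursion which satisfies \eqref{ab} with finite $a,b$. Let $x_t(m)$ be the largest $x$ with $\pi_t(2m\one_{\{\omega_t\le x\}})\le m$.

We claim that, for all large $m$, every set $I$ of $k\ge1$ periods contains a period $t$ with
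\begin{equation}\label{cheap}
x_t(m)\ge\exp\big(-12(am)^\beta k^{\beta-1}\big).
\end{equation}
Suppose not. Let $x$ be the right-hand side, and let $N$ count the $t\in I$ with $\omega_t\le x$. Then $\rho(2mN)=\sum_{t\in I}\pi_t(2m\one_{\{\omega_t\le x\}})\ge km$. The loss $X=2mk\one_{\{N>k/4\}}$ satisfies $2mN\le km/2+X$, so $\rho(X)\ge km/2>1$. But $P(N>k/4)\le2^kx^{k/4}=2^k\exp(-3(amk)^\beta)$. Hence
\[
E[\exp((aX)^\beta)]\le1+2^n\exp(-(am)^\beta)\le2
\]
for large $m$. This contradicts \eqref{ab} and proves the claim.

Let $j=\lfloor\sqrt n/2\rfloor$ and $k_i=\lfloor n/(4i^2)\rfloor$ for $1\le i\le j$. Then $k_i\ge n/(8i^2)$ and $\sum_ik_i\le n/2$. Choose disjoint blocks $I_j,\dots,I_1$ of consecutive periods in $\{2,\dots,n\}$, in this chronological order, with $|I_i|=k_i$. For large $y$, put $m_i=2^{-i}y$ and choose $t_i\in I_i$ such that \eqref{cheap} holds with $m=m_i$ and $k=k_i$. Let
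\[
A_0=\big\{\omega_1\le\exp(-(am_j)^\beta)\big\},\qquad A=A_0\cap\bigcap_{i=1}^j\{\omega_{t_i}\le x_{t_i}(m_i)\}.
\]
When $y\one_A$ is evaluated backwards, period $t_i$ reduces the stake from at most $2m_i$ to at most $m_i$. Since $\|m_j\one_{A_0}\|\le1/a$, we get $\rho(y\one_A)\le\rho(m_j\one_{A_0})\le1$. So $\|y\one_A\|\le b$, which gives $(y/b)^\beta\le\log2-\log P(A)$. Insert \eqref{cheap}, divide by $(ay)^\beta$ and let $y\to\infty$:
\[
(ab)^{-\beta}\le2^{-j\beta}+12\sum_{i=1}^j2^{-i\beta}\Big(\frac{8i^2}{n}\Big)^{1-\beta}\le Cn^{\beta-1}.
\]
Thus $ab\ge c\,n^{\gamma-1}$.

(ii) Here $\alpha=1$ and $F(y^2)/(yF(y))\to\infty$, so Theorem~\ref{dichotomy} gives the lower bound. By \eqref{upper}, it remains to choose $M$ such that $\CE$ is convex. Let $M'(x)$ be proportional to $\exp((s^{-1}\log x)^r)$ for $x\ge e^r$. Below $e^r$, continue it by the multiple of a power that makes it continuously differentiable on $(0,\infty)$. After normalization, $M\in\cM$ and $F\asymp M^*$. The function
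\[
\tau(x)=M'(x)/M''(x)=c\,x\,\max(\log x,r)^{1-r}
\]
is concave. This is the classical criterion for convexity of a mean \citep{HLP}, and we recall the argument.

The function $(\tau M')\circ M^{-1}$ has the non-increasing derivative $(1+\tau')\circ M^{-1}$, so it is concave. Let $Y$ be bounded and bounded away from zero, let $V$ be bounded, and put $g(t)=\CE(Y+tV)$. By the inequalities of Cauchy-Schwarz and Jensen, at $t=0$,
\[
M'(g)^2g'^2=E[M'(Y)V]^2\le E[M''(Y)V^2]\,E[(\tau M')(Y)]\le E[M''(Y)V^2]\,\frac{M'(g)^2}{M''(g)}.
\]
Hence $M'(g)g''=E[M''(Y)V^2]-M''(g)g'^2\ge0$. By continuity, $\CE$ is convex on all bounded losses.

(iii) The lower bound again follows from Theorem~\ref{dichotomy}. For the upper bound, note that $W_{\cB_F}$ is equivalent to the norm of $L^{\alpha^*}$. In each period, use
\[
\pi_t(Y)=\sup\{E[RY]:R\ge0,\ E[R]=1,\ E[R^\alpha]\le2\}.
\]
For $Y\ge0$, H\"older's inequality gives $\pi_t(Y)\le2^{1/\alpha}\|Y\|_{L^{\alpha^*}}$. If $U\ge0$ and $E[U^\alpha]\le1$, then $R=\max(U,z)$ has mean $1$ for some $z\in[0,1]$, and $E[R^\alpha]\le2$. By duality, $\pi_t(Y)\ge\|Y\|_{L^{\alpha^*}}$. The tower property now yields $\|X\|_{L^{\alpha^*}}\le\rho(X)\le2^{n/\alpha}\|X\|_{L^{\alpha^*}}$.
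\end{proof}

\end{document}
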